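# A Short Proof of Pointwise Convergence in Games with Conflicting Interest

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Dong and Wang [ZDW25] proved that, in games with non-negative weighted regret, optimistic mirror descent (OMD) reaches an $\epsilon$-approximate Nash equilibrium within $O(1/\epsilon^2)$ rounds. They also proved that it approaches the set of equilibria, and converges to a single equilibrium when that set is discrete. We give one self-contained proof of all three statements, about a page long, with the same hypotheses and constants. It tracks a single quantity, and it dispenses with the RVU inequality, the path length of the played strategies, and the covering of the equilibrium set. A few more lines give the theorem for corrupted play. A variant of matching pennies shows that discreteness cannot be dropped.

## 1 Introduction

When do players who learn independently settle on an equilibrium? No efficient general guarantee is expected, because computing a Nash equilibrium is PPAD-hard [DGP09]. Positive results therefore concern games with structure, and opposed interests are among the best understood kinds. Optimistic learning is known to approach equilibrium both in zero-sum games [DP19, APFS22] and in harmonic games [LMP+24].

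Zhou, Dong and Wang [ZDW25] treat two-player zero-sum games and harmonic games together, through the condition that some positive weighted sum of the players' regrets is never negative. Their analysis of OMD uses six lemmas and three separate theorem proofs. Much of it is then repeated, with two further lemmas, for players who stray from the algorithm.

**Table 1: Routes to convergence for OMD.**

| | Setting | Conclusion | Route |
|---|---|---|---|
| [APFS22] | Equal weights, constant learning rates | Rate, convergence to the set | RVU inequality, path length |
| [AN25] | Minty solution, Euclidean geometry, one constant learning rate | Convergence to the set | Distance to a Minty solution |
| [ZDW25] | Any weights, individual non-increasing learning rates | Rate, convergence to the set, pointwise convergence if it is discrete | RVU inequality, path length, finiteness lemma, covering by balls |
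| This paper | As in [ZDW25] | As in [ZDW25], same constants | One sum of squares, nearest equilibrium |

We show that these intermediate results are unnecessary. In each round, OMD moves a player along two segments. Each squared segment length lowers the weighted regret with coefficient $\frac12$, and the prediction errors raise it with coefficient at most $\frac38$. The weighted regret cannot be negative, so the squared lengths are summable. All three conclusions follow directly. Appendix A contains the whole proof and quotes no result from the literature.

The same count handles corrupted play, again with the constants of [ZDW25]. We close with an example, independent of the proof, in which the hypotheses other than discreteness hold and OMD has a circle of limit points.

## 2 Related Works

**Learning in games with non-negative regret.** Anagnostides et al. [APFS22] obtained the $O(1/\epsilon^2)$ rate for equal weights. They combined the inequality called *regret bounded by variation in utilities* (RVU) [RS13, SALS15] with the second-order path length $\sum_t\|x^t-x^{t-1}\|^2$. The proof in [ZDW25], which is the closest earlier work, extends this argument. Our inequalities (4) and (5) are standard in this line of work, and we rederive both. The simplification lies in the steps that follow them.

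**Variational inequalities.** Euclidean OMD is the method of Popov [Pop80], and Semenov [Sem17] studied its Bregman version. Non-negative regret is equivalent to the Minty condition [AFSZ25]. Under that condition, the limit points of Popov's method are solutions [AN25, Theorem 11]. We use neither fact.

We do borrow two classical ideas. Absorbing the prediction error into the squares of adjacent segments is Popov's idea. Here we apply it to each pair of players, inside the weighted regret. Our last step is a direct form of Ostrowski's observation that a bounded sequence with vanishing increments has a connected limit set [Ost66]. Our contribution is this shorter route to the full theorem, rather than a new tool.

**Learning in harmonic games.** These games come from the decompositions of [CMOP11, APSV22]. Legacci et al. [LMP+24] proved that extrapolated regularized learning approaches their equilibrium set. Lazarsfeld et al. [LBA+26] obtained linear rates for Legendre regularizers under a non-degeneracy assumption. They also rescale by the square roots of the weights, as we do.

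## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the norm on strategies, $\|\cdot\|_*$ for its dual, and $\Delta(S)$ for the distributions on a finite set $S$. For a profile we set $\|x\|=\max_i\|x_i\|$. Convergence and discreteness do not depend on this choice.

### 3.1 Normal-Form Game

There are $n\ge2$ players. Player $i$ has a finite action set $A_i$ and a utility $u_i:\prod_jA_j\to[-1,1]$, extended multilinearly to $X=\prod_j\Delta(A_j)$. The payoff vector of player $i$ is $v_i(x)=(u_i(a_i,x_{-i}))_{a_i\in A_i}$. Thus $u_i(z,x_{-i})=\langle v_i(x),z\rangle$ and $\|v_i(x)\|_\infty\le1$.

### 3.2 Solution Concepts

Put
$$\mathrm{Gap}(x)=\max_i\max_{z\in\Delta(A_i)}\langle v_i(x),z-x_i\rangle .$$
This function is continuous and non-negative on $X$.

**Definition 3.1.** A profile $x$ is an *$\epsilon$-approximate Nash equilibrium* if $\mathrm{Gap}(x)\le\epsilon$. The set of *Nash equilibria* is $E=\{x:\mathrm{Gap}(x)=0\}$. It is *discrete* if, for some $d>0$, any two distinct points of $E$ are at least $d$ apart.

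### 3.3 Harmonic Games

**Definition 3.2** ([APSV22]). A game is *harmonic* if there are numbers $\mu_{i,b}>0$ such that every pure profile $a$ satisfies
$$\sum_i\sum_{b\in A_i}\mu_{i,b}\big(u_i(b,a_{-i})-u_i(a)\big)=0 .$$

## 4 No-regret Learning

Along profiles $x^1,\dots,x^T$, the *regret* of player $i$ is
$$\mathrm{Reg}_i^T=\max_{p_i\in\Delta(A_i)}\sum_{t=1}^T\langle v_i(x^t),p_i-x_i^t\rangle .$$

Each player has a differentiable regularizer $R_i$, with Bregman divergence
$$D_i(z,y)=R_i(z)-R_i(y)-\langle\nabla R_i(y),z-y\rangle.$$
We assume that $R_i$ is $1$-strongly convex, so $D_i(z,y)\ge\frac12\|z-y\|^2$. It is *$G_i$-smooth* if $\|\nabla R_i(z)-\nabla R_i(y)\|_*\le G_i\|z-y\|$. Let $\bar R_i=\max D_i(z,y)$ and $\Omega_i=\max\|z-y\|$, with both maxima over $y,z\in\Delta(A_i)$.

**OMD.** Start from any $x^0=g^0\in X$ and write $v_i^t=v_i(x^t)$. For $t\ge1$,
$$
\begin{aligned}
x_i^t&=\operatorname*{argmax}_{z\in\Delta(A_i)}\ \eta_i^t\langle v_i^{t-1},z\rangle-D_i(z,g_i^{t-1}),\\
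g_i^t&=\operatorname*{argmax}_{z\in\Delta(A_i)}\ \eta_i^t\langle v_i^{t},z\rangle-D_i(z,g_i^{t-1}).
\end{aligned}\tag{1}
$$

**OFTRL.** Optimistic follow the regularized leader has constant learning rates $\eta_i$. It starts at the minimizers of the $R_i$ and plays
$$x_i^{t+1}=\operatorname*{argmax}_{z\in\Delta(A_i)}\ \eta_i\Big\langle v_i^t+\sum_{s=1}^tv_i^s,\,z\Big\rangle-R_i(z).\tag{2}$$

## 5 Games with Non-negative Weighted Regrets

**Definition 5.1** ([ZDW25]). A game has *non-negative weighted regret*, with weights $m_1,\dots,m_n>0$, if $\sum_im_i\mathrm{Reg}_i^T\ge0$ along every finite sequence of profiles. We write $\underline m=\min_im_i$ and $\bar m=\max_im_i$.

Two-player and polymatrix zero-sum games qualify with equal weights [APFS22]. Harmonic games qualify with $m_i=\sum_b\mu_{i,b}$ [LMP+24, ZDW25]. Indeed, let $p_i=\mu_i/m_i$. Averaging Definition 3.2 over $a\sim x$ gives $\sum_im_i\langle v_i(x),p_i-x_i\rangle=0$ for every $x\in X$.

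## 6 Convergence in Games with Non-negative Weighted Regret

The next three statements are the main results of [ZDW25], under their original numbers.

**Theorem 6.1.** *Consider a game with non-negative weighted regret in which every player runs OMD. Assume that*

- *$\|z\|\ge c\|z\|_1$ and $\|z\|_*\le c_*\|z\|_\infty$ for all $z$, where $c,c_*>0$;*
- *each $R_i$ is $G_i$-smooth;*
- *each $\eta_i^t$ is non-increasing in $t$, with $\eta_i^t\ge\eta_i>0$ and*
$$\eta^1:=\max_i\eta_i^1\le\frac{c}{4c_*(n-1)}\sqrt{\frac{\underline m}{\bar m}} .$$

*Set*
$$N=\sum_{i=1}^n\frac{8\bar R_im_i\eta^1}{\eta_i\underline m},\qquad \Lambda_i=c_*+\frac{2G_i\Omega_i}{\eta_i}.$$
*If $\epsilon>0$ and $T>N/\epsilon^2$, then one of $x^1,\dots,x^T$ is an $(\epsilon\max_i\Lambda_i)$-approximate Nash equilibrium.*

**Theorem 6.2.** *Under the same assumptions, $\operatorname{dist}(x^t,E)\to0$.*

**Theorem 6.3.** *If moreover $E$ is discrete, then $x^t$ converges to a point of $E$.*

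Our proof departs from the earlier ones at the prediction error $\langle v_i^t-v_i^{t-1},g_i^t-x_i^t\rangle$. The proofs in [APFS22, ZDW25] first separate its two factors, to obtain the RVU inequality. This leaves squared payoff differences, which are bounded by the opponents' path lengths. To cancel those, the negative terms are split in two, and one half is converted into path lengths as well.

We keep the error as a product. It is then bounded by products of the very segment lengths whose squares already appear with a minus sign. Nothing has to be split or converted, and $2ab\le a^2+b^2$ finishes the estimate. For Theorem 6.3 we follow the equilibrium nearest to $x^t$, which replaces the two topological lemmas of [ZDW25].

**Corollary 6.4.** *Suppose in addition that the learning rates are constant, that $g_i^0$ minimizes $R_i$, and that every $g_i^t$ lies in the relative interior of $\Delta(A_i)$. Then OFTRL produces the same iterates as OMD, so Theorems 6.1–6.3 hold for it.*

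The OFTRL results of [ZDW25] are proved for Legendre regularizers, which force this interiority. We assume interiority itself because a Legendre regularizer has unbounded gradient near the boundary. It therefore cannot also be smooth on a whole simplex with more than one point.

## 7 Learning with Corruptions

In the model of Tsuchiya, Ito and Luo [TIL24], the algorithm outputs $x_i^t$ but player $i$ plays some $y_i^t\in\Delta(A_i)$. The updates (1) then use $v_i^t=v_i(y^t)$, with $y^0=x^0$. Put
$$\gamma_i^t=\|y_i^t-x_i^t\|_1,\qquad C_i=\sum_t\gamma_i^t,\qquad M_i=\sup_t\gamma_i^t .$$

**Theorem 7.1.** *Keep the assumptions of Theorem 6.1, with the upper bound on $\eta^1$ divided by $\sqrt3$, and let every $C_i$ be finite. Set*
$$N'=N+48(\eta^1)^2\frac{\bar m}{\underline m}c_*^2(n-1)^2\sum_iM_iC_i+8\eta^1\frac{\bar m}{\underline m}\sum_iC_i .$$
*If $\epsilon>0$ and $T>N'/\epsilon^2$, then $\mathrm{Gap}(y^t)\le\max_i(\epsilon\Lambda_i+\gamma_i^t)$ for some $1\le t\le T$. Moreover $\operatorname{dist}(y^t,E)\to0$, and $y^t$ converges to a point of $E$ if $E$ is discrete. Under the additional assumptions of Corollary 6.4, the same holds for OFTRL.*

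This covers Theorems 7.1–7.5 of [ZDW25]. The two plus signs in $N'$ are missing from the printed statement of their Theorem 7.1, but they appear in its proof.

## 8 An Example

For monotone problems, one usually finishes by showing that a Lyapunov function centered at a limit point decreases. That argument needs no discreteness. The following example shows that no such ending is available here.

**Proposition 8.1.** *There is a five-player game with two actions per player, and a run of OMD satisfying the assumptions of Theorem 6.1, whose iterates have a circle of limit points.*

Two of the players play matching pennies, and the other three control the stake. The stake is square-summable but not summable. As a result, the first two players rotate forever without spiraling in to the center. Appendix D gives the proof.

## 9 Conclusion and Future Directions

The rate, the convergence to the equilibrium set, the pointwise convergence and the robustness to corruption all follow from one bound on a sum of squared lengths. Discreteness enters only in the last lines of the proof, and it cannot be omitted. We do not know whether it can be omitted for fewer than five players, or whether the learning rate must depend on $\underline m/\bar m$.

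## References

[AFSZ25] I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.

[AN25] S. Arefizadeh, A. Nedić. On non-monotone variational inequalities. arXiv:2510.02724, 2025.

[APFS22] I. Anagnostides, I. Panageas, G. Farina, T. Sandholm. On last-iterate convergence beyond zero-sum games. *ICML*, 2022.

[APSV22] J. Abdou, N. Pnevmatikos, M. Scarsini, X. Venel. Decomposition of games: some strategic considerations. *Mathematics of Operations Research* 47, 2022.

[CMOP11] O. Candogan, I. Menache, A. Ozdaglar, P. A. Parrilo. Flows and decompositions of games: harmonic and potential games. *Mathematics of Operations Research* 36, 2011.

[DGP09] C. Daskalakis, P. W. Goldberg, C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *Communications of the ACM* 52, 2009.

[DP19] C. Daskalakis, I. Panageas. Last-iterate convergence: zero-sum games and constrained min-max optimization. *ITCS*, 2019.

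[LBA+26] J. Lazarsfeld, A. Barakat, J. Abernethy, V. Muthukumar, G. Piliouras, A. Wibisono, J. Ziani. Linear last-iterate convergence rates for optimistic learning in harmonic games. arXiv:2610.18560, 2026.

[LMP+24] D. Legacci, P. Mertikopoulos, C. H. Papadimitriou, G. Piliouras, B. S. R. Pradelski. No-regret learning in harmonic games: extrapolation in the face of conflicting interests. *NeurIPS*, 2024.

[Ost66] A. M. Ostrowski. *Solution of Equations and Systems of Equations*, second edition. Academic Press, 1966.

[Pop80] L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Mathematical Notes* 28, 1980.

[RS13] A. Rakhlin, K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

[SALS15] V. Syrgkanis, A. Agarwal, H. Luo, R. E. Schapire. Fast convergence of regularized learning in games. *NeurIPS*, 2015.

[Sem17] V. V. Semenov. A version of the mirror descent method to solve variational inequalities. *Cybernetics and Systems Analysis* 53, 2017.

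[TIL24] T. Tsuchiya, S. Ito, H. Luo. Corrupted learning dynamics in games. arXiv:2412.07120, 2024.

[ZDW25] N. Zhou, J. Dong, B. Wang. Pointwise convergence in games with conflicting interest. arXiv:2505.15454, 2025.

## A Analysis for OMD

**Proof of Theorems 6.1–6.3.** Only ratios of weights matter, so take $\underline m=1$. Write $\eta=\eta^1$ and
$$\alpha_i^t=\sqrt{m_i}\,\|g_i^t-x_i^t\|,\qquad\beta_i^t=\sqrt{m_i}\,\|x_i^t-g_i^{t-1}\|,\qquad L_t=\sum_i\big[(\alpha_i^t)^2+(\beta_i^t)^2\big],$$
with $\alpha_i^0=0$ and $L_0=0$.

If $y$ maximizes $\eta_i^t\langle w,\cdot\rangle-D_i(\cdot,g)$ on $\Delta(A_i)$, then first-order optimality and the definition of $D_i$ give, for every $z\in\Delta(A_i)$,
$$\eta_i^t\langle w,z-y\rangle\le\langle\nabla R_i(y)-\nabla R_i(g),z-y\rangle=D_i(z,g)-D_i(z,y)-D_i(y,g).\tag{3}$$
We always take $g=g_i^{t-1}$.

*Step 1: $L_t$ bounds the gap.* By smoothness and the inequality in (3), with $(w,y)=(v_i^t,g_i^t)$,
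$$
\begin{aligned}
\langle v_i^t,z-x_i^t\rangle&=\langle v_i^t,g_i^t-x_i^t\rangle+\langle v_i^t,z-g_i^t\rangle\\
&\le c_*\|g_i^t-x_i^t\|+\frac{G_i\Omega_i}{\eta_i}\|g_i^t-g_i^{t-1}\|\le\Lambda_i\sqrt{L_t}.
\end{aligned}\tag{4}
$$

*Step 2: $\sum_tL_t\le N$.* Fix $p\in X$ and put
$$h_i^t=\bar R_i-D_i(p_i,g_i^t)\in[0,\bar R_i],\qquad e_i^t=m_i\langle v_i^t-v_i^{t-1},g_i^t-x_i^t\rangle .$$
Add (3) for $(w,y,z)=(v_i^t,g_i^t,p_i)$ and for $(w,y,z)=(v_i^{t-1},x_i^t,g_i^t)$. The term $D_i(g_i^t,g_i^{t-1})$ cancels. Strong convexity and $\eta_i^t\le\eta$ leave
$$m_i\langle v_i^t,p_i-x_i^t\rangle\le m_i\frac{h_i^t-h_i^{t-1}}{\eta_i^t}-\frac{(\alpha_i^t)^2+(\beta_i^t)^2}{2\eta}+e_i^t .$$
Sum over $i$ and $1\le t\le T$. Every $h_i^t$ with $t<T$ gets a non-positive coefficient, because the learning rates do not increase. The first terms therefore total at most $\sum_im_i\bar R_i/\eta_i=N/(8\eta)$, and
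$$\sum_{t,i}m_i\langle v_i^t,p_i-x_i^t\rangle\le\frac{N}{8\eta}-\frac1{2\eta}\sum_tL_t+\sum_{t,i}e_i^t.\tag{5}$$

Each entry of $v_i$ is linear in each opponent's strategy, with coefficients in $[-1,1]$. Changing one opponent at a time gives
$$\|v_i^t-v_i^{t-1}\|_*\le c_*\sum_{j\ne i}\|x_j^t-x_j^{t-1}\|_1\le\frac{c_*}{c}\sum_{j\ne i}(\alpha_j^{t-1}+\beta_j^t).\tag{6}$$
The learning-rate assumption says that $c_*\sqrt{\bar m}/c\le1/(4\eta(n-1))$. Since $m_i\|g_i^t-x_i^t\|\le\sqrt{\bar m}\,\alpha_i^t$ and $2ab\le a^2+b^2$,
$$
\begin{aligned}
e_i^t&\le\frac1{4\eta(n-1)}\sum_{j\ne i}\alpha_i^t(\alpha_j^{t-1}+\beta_j^t)\\
&\le\frac1{8\eta(n-1)}\sum_{j\ne i}\big[2(\alpha_i^t)^2+(\alpha_j^{t-1})^2+(\beta_j^t)^2\big].
\end{aligned}\tag{7}
$$
Hence $\sum_ie_i^t\le(2L_t+L_{t-1})/(8\eta)$. By Definition 5.1, some $p$ makes the left side of (5) non-negative. Multiplying (5) by $8\eta$ gives
$$0\le N-4\sum_{t=1}^TL_t+3\sum_{t=1}^TL_t .$$
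So $\sum_{t=1}^TL_t\le N$ for every $T$.

*Step 3: the three conclusions.* If $T>N/\epsilon^2$, then $L_t<\epsilon^2$ for some $1\le t\le T$, and (4) gives Theorem 6.1.

Since $L_t\to0$, we have $\mathrm{Gap}(x^t)\to0$, so every limit point of $x^t$ lies in $E$. As $X$ is compact, this gives Theorem 6.2.

Finally, let $q^t$ be a point of $E$ nearest to $x^t$. Both $\|q^t-x^t\|$ and $\|x^t-x^{t-1}\|\le\sqrt{L_t}+\sqrt{L_{t-1}}$ tend to zero, so $\|q^t-q^{t-1}\|\to0$. If $E$ is discrete, then $q^t$ is eventually constant, and $x^t$ converges to that equilibrium. This is Theorem 6.3. ∎

## B Analysis for OFTRL

**Proof of Corollary 6.4.** This is the standard identification of the two algorithms, also used in [ZDW25]. At interior points, the optimality conditions are equalities up to multiples of the all-ones vector. In that sense, $\nabla R_i(g_i^0)=0$ and
$$\nabla R_i(g_i^t)=\nabla R_i(g_i^{t-1})+\eta_iv_i^t=\eta_i\sum_{s=1}^tv_i^s .$$
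Given the same past payoffs, the objectives defining $x_i^{t+1}$ in (1) and (2) thus differ by a constant on the simplex. By induction the two runs coincide. This remains true when the same corruptions are applied to both. ∎

## C Learning with Corruptions

**Proof of Theorem 7.1.** Keep the notation of Appendix A. Inequalities (4) and (5) used nothing about the payoffs except $\|v_i^t\|_\infty\le1$, so they still hold. By Definition 5.1 applied to $y^1,\dots,y^T$, some $p$ makes the left side of (5) at least $-\bar m\sum_iC_i$.

The bound (6) gains the term $c_*\sum_{j\ne i}(\gamma_j^{t-1}+\gamma_j^t)$. With $\kappa=4\eta(n-1)c_*\sqrt{\bar m}$, the smaller learning rate gives
$$e_i^t\le\frac1{4\eta(n-1)}\sum_{j\ne i}\alpha_i^t\Big(\frac{\alpha_j^{t-1}}{\sqrt3}+\frac{\beta_j^t}{\sqrt3}+\kappa\gamma_j^{t-1}+\kappa\gamma_j^t\Big).$$
Apply $2ab/\sqrt3\le\frac13a^2+b^2$ to the first two products and $2ab\le\frac23a^2+\frac32b^2$ to the last two, each time with $a=\alpha_i^t$. This yields the last line of (7), with $\frac32\kappa^2[(\gamma_j^{t-1})^2+(\gamma_j^t)^2]$ added inside the bracket. Since $\sum_t(\gamma_j^t)^2\le M_jC_j$, inequality (5) becomes
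$$\sum_tL_t\le N+3\kappa^2\sum_iM_iC_i+8\eta\bar m\sum_iC_i=N'.$$

By (4), $\mathrm{Gap}(y^t)\le\max_i(\Lambda_i\sqrt{L_t}+\gamma_i^t)$, which gives the rate. As $L_t\to0$ and $\gamma_i^t\to0$, both $\mathrm{Gap}(y^t)$ and $\|y^t-y^{t-1}\|$ tend to zero. The rest of Step 3 therefore applies to $y^t$. Appendix B transfers the conclusions to OFTRL. ∎

## D Analysis of the Example

**Proof of Proposition 8.1.** Let $a_1,a_2\in\{-1,1\}$ and $a_3,a_4,a_5\in\{0,1\}$, with
$$u_1=-a_1a_2a_3,\qquad u_2=a_1a_2a_3,\qquad u_3=u_4=u_5=-a_3a_4a_5 .$$
Each player can secure utility $0$ with the strategy of mean zero, while $\sum_iu_i\le0$ everywhere. So the game has non-negative regret with equal weights.

Take the Euclidean norm and $R_i(z)=\frac12\|z-x_i^0\|^2$. Then $c/c_*=\frac12$, so the constant learning rate $\frac1{32}$ is allowed.

Describe each strategy by its mean action. Players 3, 4 and 5 start at $1$. By symmetry they share a mean $r_t$ under $x^t$ and a mean $\rho_t$ under $g^t$. Combine the means of players 1 and 2 as the real and imaginary parts of a complex number, $z_t$ under $x^t$ and $w_t$ under $g^t$. Start at $z_0=w_0=\delta>0$. Without the non-negativity constraints, (1) reads
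$$
\begin{aligned}
r_t&=\rho_{t-1}-r_{t-1}^2/64,&\qquad z_t&=w_{t-1}+\mathrm i\lambda_{t-1}z_{t-1},\\
\rho_t&=\rho_{t-1}-r_t^2/64,&\qquad w_t&=w_{t-1}+\mathrm i\lambda_tz_t,
\end{aligned}
$$
where $\lambda_t=r_t/16$. We analyze this recursion and check that it stays feasible.

By induction, $r_t,\rho_t\in[\rho_{t-1}/2,\rho_{t-1}]\subset(0,1]$. Telescoping gives $\sum_{t\ge1}r_t^2\le64$, so $r_t\to0$ and hence $\rho_t\to0$. Since $\rho_t\ge\rho_{t-1}(1-r_t/64)$, this forces $\sum_tr_t=\infty$.

Suppose that $w_{t-1}\ne0$ and $|z_{t-1}|\le2|w_{t-1}|$, as holds for $t=1$. Then
$$z_t=(1+\theta_t)w_{t-1},\qquad w_t=(1+\mathrm i\lambda_t+\mathrm i\lambda_t\theta_t)w_{t-1},\qquad|\theta_t|\le2\lambda_{t-1}\le\tfrac18 .$$
So both properties persist, and $\log(w_t/w_{t-1})=\mathrm i\lambda_t+O(\lambda_t^2+\lambda_{t-1}^2)$. The error terms are summable. With $\varphi_t=\sum_{s=1}^t\lambda_s$, it follows that $w_te^{-\mathrm i\varphi_t}$ and $z_te^{-\mathrm i\varphi_t}$ converge to a common limit $W\ne0$.

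The sequences $z_t$ and $w_t$ are bounded and proportional to $\delta$. For small $\delta$ they stay in the unit disc, so the recursion is feasible and is exactly OMD. Finally, $\varphi_t\to\infty$ with increments tending to zero. Every point of the circle $|z|=|W|$ is therefore a limit point of $z_t$. ∎
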